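# THE NUMBER OF MULTIPLIERS IN THE DIRECTIONAL KUHN-TUCKER CONDITION FOR QUASIDIFFERENTIABLE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a regular local solution of a quasidifferentiable program with inequality constraints, Dinh and Tuan obtained a Lagrange multiplier for each direction. We study how many different multipliers are needed. For each $k$ we give a constraint qualification which holds if and only if $k$ multipliers suffice for every objective. For regular constraints the least such $k$ is $q+1$, where $q$ is the least number of constraints defining the linearized cone. Under a linear independence condition we bound the number of multipliers by a sum over the superdifferentials. A polytope contributes its extension complexity, and a fixed $C^2$ body of positive curvature contributes $O(\sqrt m)$, where $m$ is the number of active constraints. Each contribution is sharp on its own, the second up to a constant factor.

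*Mathematics Subject Classification.* 90C30, 90C46, 49J52.

*Key words and phrases.* Directional Kuhn-Tucker condition, quasidifferential, constraint qualification, extension complexity, duality.

## 1. Introduction

A local solution of a quasidifferentiable program need not have a single Lagrange multiplier. One may let the multiplier depend on elements of the superdifferentials [13], or on the direction ([1], [2], [3]). Dinh and Tuan [3, Theorem 3.2] proved that every regular local solution has a multiplier for each direction. Their theorem does not limit the number of multipliers used.

Other constraint qualifications are studied in [2], [11], [18]. The strongest multiplier rules known to us are those of Dolgopolik ([4], [5]), which also cover equality constraints. The qualification in [5] concerns individual elements of the superdifferentials. For inequality constraints, imposing it on all elements gives the regularity condition of [3]. Optimality conditions in penalty form ([4], [16]) implicitly give $m+1$ multipliers for $m$ active constraints, and we do not claim this bound as new.

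Our aim is to determine exactly when a given number of multipliers suffices, and to obtain sharp bounds below $m+1$.

Section 2 introduces finite families of multipliers. In Section 3 we characterize the constraint systems for which $k$ multipliers suffice for all objectives, in the spirit of the theorem of Gould and Tolle [7] for smooth programs. We compute the least $k$ for every regular system, which strengthens [3, Theorem 3.2]. We then show that, under a linear independence condition, the number of multipliers is controlled by the shape of the superdifferentials. Section 4 proves the square root estimate needed for positively curved superdifferentials, in any dimension. Section 5 gives an application to duality.

Consider the problem (P)
$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,p,\quad x\in\mathbb R^n,$$
with feasible set $S$, and fix $x_0\in S$. The constraints active at $x_0$ are $g_1,\dots,g_m$, where $m\ge1$. The others are assumed continuous at $x_0$. Put $g_0=f$. Throughout, $g_0,\dots,g_m$ are *quasidifferentiable* at $x_0$: their one-sided directional derivatives at $x_0$ exist and have the form
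$$g_i'(r)=\max_{a\in A_i}\langle a,r\rangle+\min_{w\in B_i}\langle w,r\rangle,\qquad r\in\mathbb R^n.$$
Here the subdifferential $A_i=\underline\partial g_i(x_0)$ and the superdifferential $B_i=\overline\partial g_i(x_0)$ are nonempty compact convex sets. We write $\sigma_A$ for the support function of $A$, and set
$$g'=(g_1',\dots,g_m'),\qquad G=\max\{0,g_1',\dots,g_m'\},\qquad L=\{r\mid G(r)=0\}.$$

## 2. Multiplier families for (P)

Following [3], $x_0$ is a *directional Kuhn-Tucker point* if for every $r$ there is $\lambda\in\mathbb R^m_+$ with $f'(r)+\langle\lambda,g'(r)\rangle\ge0$. If $r\notin L$, a large multiple of some coordinate vector $e_i$ will do. Hence this property is equivalent to $f'\ge0$ on $L$.

**Definition 2.1.** A nonempty finite set $\Lambda\subset\mathbb R^m_+$ is a *multiplier family* if
$$f'(r)+\max_{\lambda\in\Lambda}\langle\lambda,g'(r)\rangle\ge0\quad\text{for all }r\in\mathbb R^n.\tag{2.1}$$
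The least cardinality of such a family is denoted by $\kappa$. If there is none, $\kappa=\infty$.

For $w\in W:=B_0\times\dots\times B_m$ let
$$M(w)=\Big\{\lambda\in\mathbb R_+^m\ \Big|\ 0\in A_0+w_0+\sum_{i=1}^m\lambda_i(A_i+w_i)\Big\}.$$
The point $x_0$ is a *Kuhn-Tucker point* in the sense of [3], [13] when all the sets $M(w)$ are nonempty.

**Theorem 2.1.** (i) *A nonempty finite set $\Lambda\subset\mathbb R^m_+$ is a multiplier family if and only if $\operatorname{co}\Lambda$ meets $M(w)$ for every $w\in W$.*

(ii) *One has $\kappa<\infty$ if and only if $f'+cG\ge0$ for some $c\ge0$. In that case $\kappa\le m+1$.*

*Proof.* (i) The union of the sets $A_0+w_0+\sum_i\lambda_i(A_i+w_i)$ over $\lambda\in\operatorname{co}\Lambda$ is compact and convex. It therefore contains $0$ exactly when its support function
$$\sigma_{A_0+w_0}(r)+\max_{\lambda\in\Lambda}\sum_{i=1}^m\lambda_i\sigma_{A_i+w_i}(r)$$
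is nonnegative. For fixed $r$, the minimum of this expression over $w\in W$ is the left side of (2.1).

(ii) If (2.1) holds, take $c=\max_{\lambda\in\Lambda}\sum_i\lambda_i$. Conversely, take $\Lambda=\{0,ce_1,\dots,ce_m\}$. □

**Definition 2.2** ([3]). Problem (P) is *regular* at $x_0$ if $0\notin\operatorname{co}\bigcup_{i=1}^m(A_i+w_i)$ for all $w\in W$.

By [3, Lemma 3.1] and rescaling, regularity means that some $\bar r$ satisfies $\sigma_{A_i}(\bar r)+\sigma_{B_i}(\bar r)\le-1$ for $i=1,\dots,m$. Using an element of $B_i$ that minimizes $\langle\cdot,r\rangle$, we then obtain
$$g_i'(r+t\bar r)\le g_i'(r)-t\qquad(r\in\mathbb R^n,\ t\ge0,\ 1\le i\le m).\tag{2.2}$$

## 3. Necessary conditions for optimality

### 3.1. Necessary and sufficient constraint qualifications

We fix the constraints and treat two settings at once.

* In the *general setting* there is no further assumption, and $K$ is the set of $r$ such that $x_0+t_jr\in S$ for some sequence $t_j\downarrow0$.
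* In the *Lipschitz setting* the objective and the active constraints are Lipschitz near $x_0$, and $K$ is the contingent cone to $S$ at $x_0$.

An objective is *admissible* if it meets the assumptions of the setting and has $x_0$ as a local minimizer on $S$. In both settings $K$ is a cone, $0\in K\subset L$, and $f'\ge0$ on $K$ for every admissible $f$.

**Theorem 3.1.** *The following hold in either setting.*

(i) *Let $k\ge1$. One has $\kappa\le k$ for every admissible objective if and only if some nonempty set $\Lambda\subset\mathbb R^m_+$ with $|\Lambda|\le k$ satisfies*
$$\operatorname{dist}(r,K)\le\max_{\lambda\in\Lambda}\langle\lambda,g'(r)\rangle\quad\text{for all }r.\tag{3.1}$$

(ii) *One has $\kappa<\infty$ for every admissible objective if and only if there is $\tau>0$ with*
$$\operatorname{dist}(r,K)\le\tau G(r)\quad\text{for all }r.\tag{3.2}$$
*In that case, for every admissible objective, $\kappa\le m+1$ and $x_0$ is a Kuhn-Tucker point.*

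(iii) *The point $x_0$ is a directional Kuhn-Tucker point for every admissible objective if and only if $\operatorname{cl}K=L$.*

The proof uses the following lemma.

**Lemma 3.1.** *If $\varphi$ is a difference of two finite sublinear functions and $\varphi\ge0$ on $K$, then $\varphi=f'$ for some admissible $f$.*

*Proof.* We may assume $x_0=0$. In the general setting put $f=\max\{\varphi,0\}$ on $S$ and $f=\varphi$ elsewhere. Then $f\ge0=f(0)$ on $S$. If $r\in K$, then $\varphi(r)\ge0$. If $r\notin K$, then $tr\notin S$ for small $t>0$. In both cases $f(tr)=t\varphi(r)$ for small $t>0$.

In the Lipschitz setting let $\ell>0$ be a Lipschitz constant of $\varphi$, and put
$$\psi(x)=\sup_{y\in S}\max\{0,-\varphi(y)-2\ell|x-y|\}.$$
Since $-\varphi(y)\le\ell|x|+\ell|x-y|$, only points with $|y|<2|x|$ give positive terms. Thus $\psi$ is finite and $2\ell$-Lipschitz, and $\psi(0)=0$. For $y\in S$ tending to $0$ we have $-\varphi(y)\le\ell\operatorname{dist}(y,K)=o(|y|)$, so $\psi(x)=o(|x|)$. The function $f=\varphi+\psi$ is nonnegative on $S$ and satisfies $f'=\varphi$. □

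*Proof of Theorem 3.1.* (*Sufficiency*) Let $f$ be admissible and let $\ell$ be a Lipschitz constant of $f'$. Then $f'\ge-\ell\operatorname{dist}(\cdot,K)$. Under (3.1), $\ell\Lambda$ is a multiplier family. Under (3.2), Theorem 2.1 applies. If $\operatorname{cl}K=L$, then $f'\ge0$ on $L$.

(*Necessity*) For a unit vector $u$ put $d_u=\operatorname{dist}(u,K)\le1$ and
$$p_u(r)=|r-\langle u,r\rangle u|,\qquad b_u(r)=\max\{p_u(r),d_u\langle u,r\rangle\}-p_u(r).$$
Then $b_u\ge0$ is a difference of two $1$-Lipschitz sublinear functions, and $b_u(u)=d_u$. It vanishes on $K$. Indeed, this is clear where $\langle u,r\rangle\le0$, and if $r\in K$ and $t=\langle u,r\rangle>0$, then $p_u(r)=t|r/t-u|\ge td_u$.

If $\operatorname{cl}K\ne L$, choose a unit vector $u\in L\setminus\operatorname{cl}K$ and apply Lemma 3.1 to $-b_u$. The resulting objective has $f'(u)<0$. This proves (iii).

If (3.2) fails, there are unit vectors $u_j$ with $d_{u_j}>4^jG(u_j)$. The function $\varphi=-\sum_{j\ge1}2^{-j}b_{u_j}$ satisfies the assumptions of Lemma 3.1, and $\varphi(u_j)<-2^jG(u_j)$ for all $j$. By Theorem 2.1(ii), the resulting objective has $\kappa=\infty$. This proves (ii).

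Finally, suppose that $\kappa\le k$ for all admissible objectives. Then (3.2) holds by (ii). Differences of sublinear functions are closed under finite maxima, so Lemma 3.1 applies to $-G$. We obtain a set $\Lambda$ of at most $k$ points with $\max_{\lambda\in\Lambda}\langle\lambda,g'\rangle\ge G$. The set $\tau\Lambda$ satisfies (3.1). □

**Theorem 3.2.** *Suppose that* (P) *is regular at $x_0$. Let $q$ be the least cardinality of a set $I\subset\{1,\dots,m\}$ such that*
$$L=\{r\mid g_i'(r)\le0\text{ for all }i\in I\}.\tag{3.3}$$
*In either setting, every admissible objective has $\kappa\le q+1$, and some admissible objective has $\kappa=q+1$.*

*Proof.* By (2.2), $r+t\bar r\in K$ whenever $r\in L$ and $t>0$. Hence $\operatorname{cl}K=L$. Also $-\bar r\notin L$, so $q\ge1$.

Let $I$ satisfy (3.3) with $|I|=q$. For any $r$, (2.2) gives $r+t\bar r\in L$ with $t=\max\{0,\max_{i\in I}g_i'(r)\}$. Thus (3.1) holds for $\Lambda=\{0\}\cup\{|\bar r|e_i\mid i\in I\}$.

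Conversely, let a finite set $\Lambda$ satisfy (3.1). Taking $r=\bar r$ shows that $0\in\Lambda$. For each nonzero $\lambda\in\Lambda$ choose an index $i$ with $\lambda_i>0$, and let $I$ be the set of chosen indices. We claim that (3.3) holds.

Otherwise some $r\notin L$ has $g_i'(r)\le0$ for all $i\in I$. Let $t>0$ be least with $r+t\bar r\in L$. By (2.2), $\langle\lambda,g'(r+t\bar r)\rangle<0$ for every nonzero $\lambda\in\Lambda$. These inequalities persist when $t$ is decreased slightly. We reach a point outside $L$ at which the right side of (3.1) is $0$, a contradiction.

Hence $|\Lambda|\ge q+1$, and Theorem 3.1(i) completes the proof. □

For $g_i(x)=x_i$ and $x_0=0$ we have $q=m$, so the bound $m+1$ is attained.

**Example 3.1.** Let $n=2$, $p=m=1$, $x_0=0$ and
$$g_1(x)=\min\{|x_2|,\ |x_2-x_1^2|+x_1^4\}.$$
Then $S=K=\mathbb R\times\{0\}$ and $g_1'(r)=|r_2|$, so (3.1) holds with $\Lambda=\{1\}$.

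No direction has $g_1'(r)<0$. Hence regularity and the qualification of [5] fail for every choice of quasidifferential and of its elements. The error bound $\operatorname{dist}(x,S)\le\tau g_1(x)$, which underlies penalty arguments, also fails at the points $(t,t^2)$ as $t\to0$.

### 3.2. Nondegenerate problems

Choose $a_i\in A_i$, and let $V$ be the linear span of the sets $A_i-a_i$, $0\le i\le m$.

**Definition 3.1.** Problem (P) is *nondegenerate* at $x_0$ if, for every $w\in W$, the vectors $a_i+w_i$, $1\le i\le m$, are linearly independent modulo $V$.

Nondegeneracy implies regularity. When the $A_i$ and $B_1,\dots,B_m$ are singletons, it is the usual linear independence of the active gradients. A related condition for piecewise smooth functions appears in [9].

**Definition 3.2.** For a nonempty compact convex set $B$, let $\rho_N(B)$ be the least $k$ with the following property. Given any $N$ nonnegative affine functions on $B$, there are $k$ nonnegative functions on $B$, not necessarily affine, of which each given function is a nonnegative linear combination.

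Clearly $\rho_N(B)\le\rho_{N+1}(B)\le\rho_N(B)+1$. Passing to an affine image of $B$ does not increase $\rho_N$, and $\rho_N=1$ for a singleton.

**Theorem 3.3.** (i) *Let $x_0$ be a local solution at which* (P) *is nondegenerate. Let $J$ consist of $0$ and of the indices $i$ for which $B_i$ is not a singleton. Then*
$$\kappa\le\sum_{i\in J}\rho_{m+1}(B_i).$$

(ii) *For every nonempty compact convex set $B$ and every $m\ge1$ there is a problem as in* (i)*, with $m$ linear constraints and $J=\{0\}$, such that $B_0$ is an affine image of $B$ and $\kappa\ge\rho_m(B)$.*

*Proof.* (i) By Theorems 3.2 and 2.1, we can choose $\lambda(w)\in M(w)$ bounded over $W$. It satisfies
$$a_0+w_0+\sum_{i=1}^m\lambda_i(w)(a_i+w_i)\in V.\tag{3.4}$$
Modulo $V$ this is a linear system of full column rank. So $\lambda(w)$ is its only solution in $\mathbb R^m$ and is continuous in $w$. Choose $c>\sup_w\sum_{i=1}^m\lambda_i(w)$, and put
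$$\lambda_0(w)=1,\qquad\lambda_{m+1}(w)=c-\sum_{i=1}^m\lambda_i(w).$$
Let $J'=\{i\in J\mid\lambda_i\not\equiv0\}$. We claim that there are nonnegative affine functions $h_{ij}$ on $B_i$ with
$$\lambda_j(w)=\sum_{i\in J'}\lambda_i(w)h_{ij}(w_i),\qquad 1\le j\le m+1.\tag{3.5}$$

Put $F=\{1,\dots,m\}\setminus J$. For $i\in F$ the vector $w_i$ is fixed. Consider the closed convex cone
$$C=\prod_{i\in J'}\{(t,tv)\mid t\ge0,\ v\in B_i\}.$$
Let $E$ be the linear space of all $z=(t_i,u_i)_{i\in J'}$ for which there are real numbers $t_i$, $i\in F$, with
$$\sum_{i\in J'}(t_ia_i+u_i)+\sum_{i\in F}t_i(a_i+w_i)\in V.$$
By nondegeneracy these numbers are unique and depend linearly on $z$. Put $t_i=0$ for $i\in J\setminus J'$, and $t_{m+1}=ct_0-\sum_{i=1}^mt_i$. Thus $t_0,\dots,t_{m+1}$ are linear functions on $E$.

If $z\in C\cap E$, choose $w\in W$ with $u_i=t_iw_i$ for $i\in J'$. Subtracting $t_0$ times (3.4) and using nondegeneracy gives
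$$t_j=t_0\lambda_j(w)\ge0,\qquad 1\le j\le m+1.\tag{3.6}$$
Conversely, each $w\in W$ gives a point $z(w)=(\lambda_i(w),\lambda_i(w)w_i)_{i\in J'}$ of $C\cap E$, at which $t_j=\lambda_j(w)$.

A suitable finite sum of such points has $t_i>0$ for all $i\in J'$. By (3.6), some $w$ therefore has $\lambda_i(w)>0$ for all $i\in J'$. By continuity we may take this $w$ in the relative interior of $W$. Then $z(w)\in E\cap\operatorname{ri}C$.

When a subspace meets the relative interior of a convex cone, each linear function on the subspace that is nonnegative on the intersection extends to a linear function nonnegative on the cone [15, Corollary 16.4.2]. Extending $t_j$ in this way and evaluating at $z(w)$ gives (3.5).

Now apply Definition 3.2 to $h_{i1},\dots,h_{i,m+1}$ for each $i\in J'$. From (3.5) we obtain
$$(\lambda_1(w),\dots,\lambda_{m+1}(w))=\sum_{l=1}^k s_l(w)\mu^l,\qquad k\le\sum_{i\in J}\rho_{m+1}(B_i),$$
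where $s_l\ge0$ and the $\mu^l\in\mathbb R^{m+1}_+$ are constant nonzero vectors. Rescale each $\mu^l$ to have coordinate sum $c$. Then $\sum_ls_l(w)=1$. Deleting the last coordinates gives at most $k$ points whose convex hull contains every $\lambda(w)$. Theorem 2.1(i) applies.

(ii) Let $h=(h_1,\dots,h_m)$ be nonnegative affine functions on $B$ that require $\rho_m(B)$ functions in Definition 3.2. On $\mathbb R^m$ take
$$f(x)=\min_{v\in B}\langle-h(v),x\rangle,\qquad g_i(x)=x_i,\qquad x_0=0,$$
with $A_0=\{0\}$, $B_0=-h(B)$, $A_i=\{e_i\}$ and $B_i=\{0\}$. The origin is a solution and the problem is nondegenerate. By Theorem 2.1(i), every multiplier family $\Lambda$ has $h(B)\subset\operatorname{co}\Lambda$. Writing $h(v)=\sum_{\lambda\in\Lambda}s_\lambda(v)\lambda$ with $s_\lambda\ge0$ shows that $|\Lambda|\ge\rho_m(B)$. □

The *extension complexity* $\operatorname{xc}(B)$ of a polytope of positive dimension is the least number of facets of a polytope having $B$ as an affine image. For a singleton we put $\operatorname{xc}(B)=1$. A convex body in $\mathbb R^d$, $d\ge2$, is *positively curved* if its boundary is of class $C^2$ and has positive Gaussian curvature everywhere.

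**Corollary 3.1.** *In Theorem* 3.3(i)*, suppose that $J=J_1\cup J_2$, that $B_i$ is a polytope for $i\in J_1$, and that $B_i$ is an affine image of a positively curved body $\Omega_i$ for $i\in J_2$. Then*
$$\kappa\le\sum_{i\in J_1}\operatorname{xc}(B_i)+\sqrt{m+1}\sum_{i\in J_2}C_{\Omega_i},$$
*where $C_\Omega$ depends only on $\Omega$.*

*Among such problems with linear constraints and $J=\{0\}$, the value $\kappa=\operatorname{xc}(B)$ occurs for every polytope $B$, with $B_0$ an affine image of $B$. Likewise $\kappa\ge\sqrt{(d-1)m}$ occurs for every positively curved $\Omega\subset\mathbb R^d$ and every $m\ge d$, with $B_0$ an affine image of $\Omega$.*

*Proof.* Let $B$ be a polytope of positive dimension. Its slack matrix lists the values at the vertices of the nonnegative affine functions defining the facets. Yannakakis' theorem [19] states that $\operatorname{xc}(B)$ is the least number of nonnegative rank one matrices whose sum is the slack matrix.

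Every nonnegative affine function on $B$ is a nonnegative combination of the facet functions. A factorization on the vertices extends to $B$ once each point is written as a fixed convex combination of vertices. Hence $\rho_N(B)\le\operatorname{xc}(B)$, with equality when $N$ is at least the number of facets. Now use Theorem 3.3 and Theorem 4.1 below. □

For instance, let $f$ be a smooth function minus a sum of $d$ absolute values of smooth functions. Let the constraints be smooth, with independent active gradients. Then $B_0$ is an affine image of a $d$-cube. So $2d$ multipliers suffice at a local solution, whatever $m$ is, although $f'$ may have $2^d$ linear pieces.

**Example 3.2.** Regularity cannot replace nondegeneracy in Corollary 3.1. Let $B\subset\operatorname{co}\{v_1,\dots,v_m\}\subset\mathbb R^d$, and for $(t,u)\in\mathbb R\times\mathbb R^d$ put
$$f(t,u)=t+\min_{v\in B}\langle v,u\rangle,\qquad g_i(t,u)=-t-\langle v_i,u\rangle.$$
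The origin is a regular solution. The multipliers belonging to $v\in B$ are the coefficient vectors of the convex combinations $v=\sum_i\lambda_iv_i$.

If $B$ is a cube with vertices $v_i$, then $\operatorname{co}\Lambda$ must contain all the $e_i$, so $\kappa\ge2^d$. If $B$ is a disc and the $v_i$ are the vertices of a circumscribed regular polygon, then $\operatorname{co}\Lambda$ must contain all the vectors $(e_i+e_{i+1})/2$, so $\kappa\ge m-1$.

## 4. Positively curved superdifferentials

**Theorem 4.1.** *For every positively curved body $\Omega\subset\mathbb R^d$ there is a constant $C_\Omega$ such that $\rho_N(\Omega)\le C_\Omega\sqrt N$ for all $N\ge1$. Moreover, $\rho_N(\Omega)\ge\sqrt{(d-1)N}$ for $N\ge d$.*

The closest earlier results are those of Kwan, Sauermann and Zhao [12]. They proved square root bounds for polygons inscribed in a circle and, in higher dimensions, for random polytopes in a ball. We use their method, originating with Shitov [17], of subtracting rescaled functions shared by many blocks. Lemmas 4.2 and 4.3 make it work for arbitrary point sets on any positively curved boundary. Lemma 4.2 draws on the ring decompositions and farthest point orderings of computational geometry (see [10]). The lower bound adapts the transcendence degree argument of [6].

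We say that some functions *generate* another if it is a nonnegative linear combination of them.

**Lemma 4.1.** *In a space of real functions of dimension at most $d+1$, all the functions $h$ with $1\le h\le A$ are generated by a set of nonnegative functions whose size is bounded in terms of $d$ and $A$.*

*Proof.* Give the span of these functions the supremum norm, and let $k$ be its dimension. Choose an Auerbach basis $u_1,\dots,u_k$, that is, a basis of unit vectors whose coordinate functionals have norm one.

A maximal $1/k$-separated set of the functions in question has at most $(1+2Ak)^k$ members. Every $h$ equals $h'+\sum_j\alpha_ju_j$ for one such member $h'$, with $|\alpha_j|\le1/k$. So $h$ is a convex combination of the nonnegative functions $h'\pm u_j$. □

Fix $0<\varepsilon\le1/8$ and an integer $s\ge2$. A *block* $a$ consists of a set $X_a\subset\mathbb R^d$ of $s$ points, a centre $z_a$, and radii $0\le r_a\le R_a$ such that $r_a\le|x-z_a|\le R_a$ on $X_a$. In particular $R_a>0$. We say that

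* $a$ is *inside* $b$, written $a\prec b$, if $|z_a-z_b|+R_a\le\varepsilon r_b$;
* $a$ and $b$ are *apart* if $\max\{R_a,R_b\}\le\varepsilon|z_a-z_b|$.

A system of blocks is *separated* if any two are apart or one is inside the other. In such a system the sets
$$Y_a=\{y\mid r_a/2\le|y-z_a|\le2R_a\}\supset X_a$$
are pairwise disjoint. The relation $\prec$ is a strict partial order. The blocks above a given block form a chain, because no two of them can be apart.

**Lemma 4.2.** *Every finite set $X\subset\mathbb R^d$ with $|X|\ge s$ contains a separated system of at least $|X|/(C_0s)$ blocks, where $C_0>1$ depends only on $d$ and $\varepsilon$.*

*Proof.* For $x\in X$ let $R(x)$ be the radius of the smallest closed ball centred at $x$ that contains at least $s$ points of $X$. Scan $X$ in order of nondecreasing $R(x)$. Put $x$ into a set $Z$ if $R(x)\le\varepsilon|x-z|$ for all $z$ already in $Z$. This gives a first separated system, of $|Z|$ blocks that are pairwise apart and have inner radius $0$. We now construct a second one.

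Let $\delta(x)=\operatorname{dist}(x,Z)$. For $x\in X\setminus Z$ we have $R(x)>\varepsilon\delta(x)$. Covering by balls of radius $\varepsilon t$ centred in the set concerned therefore gives the following fact.

$(*)$ A subset of $X\setminus Z$ of diameter at most $At$ on which $\delta\ge t>0$ has at most $C(d,\varepsilon,A)s$ points.

Put $\theta=\varepsilon/4$. For $x\in X\setminus Z$ choose a nearest point $z(x)\in Z$. Call $x$ *free* if no $z\in Z$ satisfies
$$\theta\delta(x)\le|z-z(x)|\le\delta(x)/\theta.\tag{4.1}$$

We first count the points that are not free. Order $Z$ as $\zeta_1,\zeta_2,\dots$ so that each $\zeta_j$, $j\ge2$, maximizes the distance $\tau_j$ to its predecessors. The numbers $\tau_j$ are nonincreasing.

Suppose that (4.1) holds, and put $\tau=|z-z(x)|$. Consider the initial segment consisting of $\zeta_1$ and the $\zeta_j$ with $\tau_j>\tau/3$. Every point of $Z$ is within $\tau/3$ of a member of this segment. The members obtained for $z$ and $z(x)$ are distinct and at most $5\tau/3$ from each other. The later one, $\zeta_j$, thus has $\tau/3<\tau_j\le5\tau/3$ and $|\zeta_j-z(x)|\le4\tau/3$. Consequently
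$$\delta(x)\ge\theta\tau_j/2,\qquad|x-\zeta_j|\le(3/\theta+4)\tau_j.$$
Applying $(*)$ for each $j$, we see that all but at most $C_1s|Z|$ points of $X$ are free.

For a free point $x$ define its *cluster* by $\Gamma(x)=\{z\in Z\mid|z-z(x)|<\theta\delta(x)\}$. Then
$$\operatorname{diam}\Gamma(x)\le2\theta\delta(x),\qquad\operatorname{dist}(\Gamma(x),Z\setminus\Gamma(x))\ge\frac{\delta(x)}{2\theta}.\tag{4.2}$$
If $\Gamma(x')$ meets $\Gamma(x)$ and is not contained in it, (4.2) gives $\delta(x)\le4\theta^2\delta(x')$. This cannot also hold with $x$ and $x'$ exchanged. So any two clusters are disjoint or nested, and there are at most $2|Z|$ clusters.

For each cluster $\Gamma$ choose $z_\Gamma\in\Gamma$, and list the free points with cluster $\Gamma$ by increasing distance from $z_\Gamma$. They satisfy $\delta(x)\le|x-z_\Gamma|\le2\delta(x)$. By $(*)$ there is an integer $C_2$ such that at most $C_2s$ of these distances lie in any interval $[t,t/\varepsilon]$.

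Cut the list into runs of $(C_2+1)s$ points. Make the first $s$ points of each complete run a block. Its centre is $z_\Gamma$, and its radii are the least and greatest distances of these points from $z_\Gamma$. By the choice of $C_2$, each block is inside the later ones from the same list.

Let blocks $a,b$ come from different clusters $\Gamma,\Gamma'$. If the clusters are disjoint, (4.2) gives $R_a,R_b\le4\theta|z_a-z_b|$, so the blocks are apart. If $\Gamma\subsetneq\Gamma'$, it gives $|z_a-z_b|+R_a\le(2\theta+8\theta^2)r_b\le\varepsilon r_b$, so $a\prec b$.

This second system is therefore separated, and it has at least
$$\frac{|X|-C_1s|Z|}{(C_2+1)s}-2|Z|$$
blocks. The larger of the two systems has the required size. □

**Lemma 4.3.** *Choose a point $x_a\in X_a$ in each block of a finite separated system. There are numbers $\omega_a>0$ such that*
$$\omega_a|x_a-y|\le6\sqrt\varepsilon\,\omega_b|x_b-y|\qquad(a\ne b,\ y\in Y_a).\tag{4.3}$$

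*Proof.* Put $t_a=|x_a-z_a|$ and
$$\omega_a=\prod_{e\,:\,a\prec e}\frac{t_e}{\sqrt\varepsilon\,r_e}.$$
Every factor is at least $1$. Fix $a\ne b$ and $y\in Y_a$.

If $b\prec a$, then (4.3) follows from
$$\frac{\omega_b}{\omega_a}\ge\frac{t_a}{\sqrt\varepsilon\,r_a},\qquad|x_a-y|\le\frac{3t_a}{r_a}|y-z_a|,\qquad|x_b-y|\ge\frac12|y-z_a|.$$

Otherwise let $a=e_0\prec e_1\prec\dots\prec e_j$ consist of $a$ and the blocks that are above $a$ but not above $b$. Since $t_{e_{i-1}}\le R_{e_{i-1}}\le\varepsilon r_{e_i}$, we have
$$R_a\,\omega_a/\omega_b\le\varepsilon^{j/2}t_{e_j}\quad\text{if }j\ge1.$$
If $j=0$, then $\omega_a\le\omega_b$. In all cases $R_a\omega_a/\omega_b\le R_{e_j}$ and $|x_a-y|\le3R_a$.

Either $e_j=b$, or $e_j$ and $b$ are apart. In the first case $j\ge1$ and $|x_b-y|\ge t_b-2\varepsilon r_b\ge t_b/2$. In the second case $|y-z_{e_j}|\le2R_{e_j}$, so
$$|x_b-y|\ge(1-3\varepsilon)|z_b-z_{e_j}|\ge R_{e_j}/(2\varepsilon).$$
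Both cases give (4.3). □

*Proof of Theorem 4.1.* (*Upper bound*) Let $\nu(x)$ be the outer unit normal at $x\in\partial\Omega$, and put $D(x,y)=\langle\nu(x),x-y\rangle$. By Taylor's formula, strict convexity and compactness, there is $\gamma\ge1$ with
$$\gamma^{-1}|x-y|^2\le D(x,y)\le\gamma|x-y|^2\qquad(x,y\in\partial\Omega).\tag{4.4}$$
Every nonnegative affine function on $\Omega$ is generated by $1$ and one function $D(x,\cdot)$. As in Corollary 3.1, a factorization on $\partial\Omega$ extends to $\Omega$. It is thus enough to generate the functions $D(x,\cdot)$, $x\in X$, by $O(\sqrt N)$ nonnegative functions on $\partial\Omega$, for any set $X\subset\partial\Omega$ of $N\ge2$ points. All implied constants will depend only on $d$ and $\gamma$.

Apply Lemma 4.2 with $\varepsilon=1/(72\gamma^2)$ and $s=\lceil\sqrt N\rceil$. We get at most $\sqrt N$ blocks, which together contain at least $N/C_0$ points. Write $X_a=\{x_{a1},\dots,x_{as}\}$. For each $l$ let $\omega_{al}$ be the weights of Lemma 4.3 for the points $x_{al}$.

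Intersect the sets $Y_a$ with $\partial\Omega$, and let $Y_*$ be the rest of $\partial\Omega$. Define $s$ nonnegative functions by
$$\phi_l=\omega_{al}^2D(x_{al},\cdot)\ \text{ on }Y_a,\qquad\phi_l=0\ \text{ on }Y_*.$$
It remains to generate the remainders $H_{bl}=D(x_{bl},\cdot)-\omega_{bl}^{-2}\phi_l$.

Fix a block $a$. On $Y_a$ we have $H_{al}=0$. For $b\ne a$, the function $H_{bl}$ agrees on $Y_a$ with an affine function, and (4.3), (4.4) give
$$\tfrac12D(x_{bl},y)\le H_{bl}(y)\le D(x_{bl},y)\qquad(y\in Y_a).$$

* If $b\prec a$, then $|x_{bl}-z_a|\le2\varepsilon|y-z_a|$. So $H_{bl}(y)/|y-z_a|^2$ lies between two positive constants.
* Otherwise $|x_{bl}-z_a|\ge(1/\varepsilon-1)R_a$, while $|y-z_a|\le2R_a$. So $H_{bl}(y)/|x_{bl}-z_a|^2$ lies between two positive constants.

Each of these two families of quotients spans a space of dimension at most $d+1$. By Lemma 4.1, $O(1)$ nonnegative functions supported on $Y_a$ generate all the remainders there.

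On $Y_*$ we have $H_{bl}=D(x_{bl},\cdot)$. Fix $b$ and split $Y_*$ into the parts where $|y-z_b|<r_b/2$ and where $|y-z_b|>2R_b$. Divide $H_{bl}(y)$ by $|x_{bl}-z_b|^2$ on the first part and by $|y-z_b|^2$ on the second. By (4.4) the quotients again lie between positive constants. So $O(1)$ nonnegative functions supported on $Y_*$ generate $H_{b1},\dots,H_{bs}$ there.

We have handled at least $N/C_0$ points of $X$ with $O(\sqrt N)$ functions. Repeat this on the remaining points until at most one is left. The total number of functions is
$$O\Big(1+\sum_{j\ge0}\sqrt{(1-1/C_0)^jN}\Big)=O(\sqrt N).$$

(*Lower bound*) Take $\nu_j=(\xi_j,1)\in\mathbb R^d$, $1\le j\le N$, where the $(d-1)N$ coordinates of the $\xi_j$ are algebraically independent over $\mathbb Q$. Put $h_j(y)=\sigma_\Omega(\nu_j)-\langle\nu_j,y\rangle$. Since $N\ge d$, the affine map $h=(h_j)$ is injective.

Let $k=\rho_N(\Omega)$. There is a nonnegative $N\times k$ matrix $U$ with $h(\Omega)\subset U\mathbb R^k_+$. On the affine space $T=\{t\in\mathbb R^k\mid Ut\in h(\mathbb R^d)\}$ define $\pi(t)=h^{-1}(Ut)$. The polyhedron $Q=\pi(T\cap\mathbb R^k_+)$ satisfies
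$$\Omega\subset Q\subset\{y\mid h(y)\ge0\}.$$

In particular $\pi$ is onto, so we can choose affine coordinates on $T$ that begin with $\pi$. Each of the $k$ inequalities $t_i\ge0$ then has at most $k+1$ coefficients. After rescaling, one coefficient in each inequality is rational. So all the coefficients lie in a field $\mathbb F$ of transcendence degree at most $k^2$. By Fourier-Motzkin elimination, $Q$ is described by finitely many inequalities over $\mathbb F$.

The point of $\Omega$ where $h_j=0$ is on the boundary of $Q$. One of these inequalities, with nonzero normal, is tight there. It supports $\Omega$ at a smooth point, so its normal is a multiple of $\nu_j$. Hence all coordinates of $\xi_j$ lie in $\mathbb F$, and $(d-1)N\le k^2$. □

## 5. Duality

The dual problems in [3] have a function $\lambda(\cdot)$ as a variable. Multiplier families allow a dual problem with finitely many variables. For $k\ge1$ consider the problem $(\mathrm D_k)$
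$$\max_{\lambda^1,\dots,\lambda^k\in\mathbb R^p_+}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\max_{1\le j\le k}\sum_{i=1}^p\lambda_i^jg_i(x)\Big\}.$$
For $k=1$ this is the Lagrange dual. A similar hierarchy of surrogate duals is studied in [14]. The value of $(\mathrm D_k)$ is clearly at most $\inf_Sf$.

**Theorem 5.1.** *Suppose that $g_0,\dots,g_m$ are directionally $\eta$-invex at $x_0$ on $\mathbb R^n$, that is, some map $\eta:\mathbb R^n\to\mathbb R^n$ satisfies $g_i(x)-g_i(x_0)\ge g_i'(\eta(x))$ for all $x$ and $0\le i\le m$. Then $(\mathrm D_k)$ has a solution with value $f(x_0)$ if and only if $k\ge\kappa$.*

*Proof.* Let $\Lambda$ be a multiplier family with $|\Lambda|\le k$, and extend its members by zeros. Invexity and (2.1) with $r=\eta(x)$ show that the expression in braces is at least $f(x_0)$ for every $x$. By weak duality, this choice solves $(\mathrm D_k)$ with value $f(x_0)$.

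Conversely, let $\lambda^1,\dots,\lambda^k$ have value $f(x_0)$, and fix $r$. One index $j$ satisfies
$$f(x_0+tr)+\sum_{i=1}^p\lambda^j_ig_i(x_0+tr)\ge f(x_0)$$
along a sequence $t\downarrow0$. Passing to the limit shows that $\lambda^j_i=0$ for $i>m$. Subtracting $f(x_0)$, dividing by $t$ and passing to the limit again gives $f'(r)+\sum_{i=1}^m\lambda_i^jg_i'(r)\ge0$. Hence $\kappa\le k$. □

Under this invexity assumption, each upper bound for $\kappa$ in Section 3 therefore gives a dual problem whose optimum is attained with no duality gap.
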